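# The Capacity of Symbol-by-Symbol Prefix-Free Modulation with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefix-free modulator parses fair bits by a full prefix-free code and sends one channel symbol per codeword, so its input probability mass function (PMF) is dyadic. On a discrete memoryless channel (DMC), the resulting loss is usually removed by extending the code to long blocks of symbols. In this work, we keep one symbol per codeword, admit the empty codeword, and let a finite state select the code. We show that the supremum of the information rates of such modulators is $\max_q\min\{\hat H(q),I(q)\}$, where $I$ is the mutual information and $\hat H$ is the concave envelope of entropy over the dyadic PMFs. The supremum equals capacity whenever capacity is at most one bit or a whole number of bits. For every DMC, it is within $0.0861$ bit of capacity and at least $94.6\%$ of it. Furthermore, provided the supremum is not itself the entropy of a dyadic input PMF, we find the exact coefficient of $1/\ln S$ in the best tradeoff between information rate and equivocation with $S$ states. The underlying converse holds for all $S$-state sources with deterministic transitions, dyadic or not.

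## I. Introduction

A transmitter that approaches the capacity of a channel must in general use the input symbols with unequal frequencies, while its data arrives as fair bits. A simple invertible converter parses the bits by a full prefix-free code and assigns one symbol to each codeword [2], [3]. It can only produce dyadic PMFs, which limits the rate. Suppose now that the converter has a finite memory and may change the code after every symbol. Two questions follow. Which rate can it reach on a noisy channel, and how much of this rate is lost when only $S$ states are available?

For noiseless channels, the best single code was found in [4]. Böcherer and Mathar [1] introduced Geometric Huffman Coding (GHC), which minimizes $D(p\Vert x)$ over dyadic PMFs $p$. For DMCs, they showed that GHC on blocks of $k$ symbols loses at most $1/k$ bit per channel use. With $m$ inputs, the code then has up to $m^k$ words. Power constraints are treated in [5]. On binary-input channels, the uniform PMF gives at least $94.2\%$ of capacity [6]. State-dependent codes occur in bit stuffing for noiseless constraints [7] and in inner trellis codes for intersymbol interference [8], [9], where the state serves to match the memory of the channel. We know of no earlier determination of what state-dependent dyadic PMFs achieve on a memoryless channel.

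In this work, we answer the first question for every DMC. We allow zero probabilities and point masses, which GHC can also return. Proposition 2 gives a single-letter formula for the supremum $\mathsf C_{\mathrm d}$ of the information rates, and Proposition 3 compares it with the capacity $\mathsf C$ through sharp bounds. In particular, $\mathsf C_{\mathrm d}=\mathsf C$ for every binary-input channel. The formula is a concave program whose objective can be evaluated with GHC, whereas finding the best single code is NP-hard (Proposition 4).

We answer the second question to order $1/\ln S$, assuming that $\mathsf C_{\mathrm d}$ is none of the finitely many entropies of dyadic input PMFs (Proposition 6). Suppose in addition that $\mathsf C_{\mathrm d}=\mathsf C$, that the capacity achieving PMF is unique, and that the channel dispersion $\mathsf V$ is positive. Then, at this order, a gap to capacity and an equivocation rate can be attained together exactly when their logarithmic mean is at least $\mathsf V/(2\ln S)$ (Proposition 7).

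Three earlier ideas enter. An input of reduced entropy can produce the desired output statistics [10]. Random trellises are analyzed through paths that leave and rejoin the transmitted one [11]. The fluctuations of a path beyond a threshold are measured by its truncated variation [12]. A similar comparison of an entropy with a mutual information appears in a noise-free coordination problem in [13]. Our modulators are obtained by random selection and are not explicit.

Section II defines the modulators. Section III determines their capacity, and Section IV treats the number of states. The longer proofs are in the appendix.

## II. Switched Dyadic Modulators

We consider a DMC with inputs $1,\dots,m$, $m\ge2$, finitely many outputs, and transition probabilities $h(y|i)$. Every output is reachable from some input. Logarithms are natural unless we speak of bits. An input PMF $q$ has entropy $H(q)$, mutual information $I(q)$ and output PMF $r_q$. For a positive output PMF $r$, let $d_i=D(h(\cdot|i)\Vert r)$. Then

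$$q\cdot d=I(q)+D(r_q\Vert r).\tag{1}$$

A *table* is an input PMF with entries in $\{0,1,2^{-1},2^{-2},\dots\}$. It is generated by parsing fair bits with a full prefix-free code. A point mass corresponds to the empty codeword and consumes no bit. Codewords have length at most $m-1$, so the set $\mathcal D$ of tables is finite.

An *$S$-state source* $M$ has at most $S$ states, an initial state $\sigma_0$, and an input PMF for each state. At time $t$, it draws $X_t$ from the PMF $T_t$ of the state $\sigma_{t-1}$. The next state $\sigma_t$ is a fixed function of $(\sigma_{t-1},X_t)$. We call $M$ a *modulator* if all its PMFs are tables. The bits consumed by a modulator can be read back from its symbols without delay.

Let $q(M)$ be the limit of the time averages of the PMFs of the $X_t$, and let

$$\bar H(M)=\lim_n\frac{H(X^n)}n,\qquad \bar I(M)=\limsup_n\frac{I(X^n;Y^n)}n,\qquad U(M)=\bar H(M)-\bar I(M).$$

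The limits exist because the states form a finite Markov chain. As in [1], the figure of merit is the information rate $\bar I$. The equivocation rate $U$ is the uncertainty that is left for an outer code to resolve.

A *mixture* is a PMF $w$ on $\mathcal D$. Its mean is $\sum_pw_p\,p$ and its rate is $\rho(w)=\sum_pw_pH(p)$. We define

$$\hat H(q)=\max\{\rho(w): w\text{ has mean }q\}.$$

This function is concave, piecewise linear and symmetric. By mixing in point masses, every rate in $[0,\hat H(q)]$ is attained with mean $q$.

The limiting table frequencies of a modulator form a mixture with mean $q(M)$ and rate $\bar H(M)$. Since the channel is memoryless and $I$ is concave, every source satisfies $\bar I(M)\le I(q(M))$. For a modulator, we thus have

$$\bar I(M)\le\min\{\hat H(q(M)),\,I(q(M))\}.\tag{2}$$

The next proposition shows that there is no further obstruction.

**Proposition 1.** *Let $w$ be a mixture with mean $q$ and $\rho(w)\ne I(q)$. There is a $c>0$ such that for all large $S$, some $S$-state modulator has*

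$$\bar I(M)\ge\min\{\rho(w),I(q)\}-S^{-c}.$$

*Proof:* See Appendix A. ∎

We illustrate this with two channels, in bits. The Z-channel with crossover probability $1/2$ has capacity $0.3219$, achieved by $q=(0.6,0.4)$. The best single table gives $0.3113$. The mixture $0.8\,(\frac12,\frac12)+0.2\,(1,0)$ has mean $q$ and rate $0.8$. Hence these two tables suffice to approach capacity.

The second channel has three noiseless inputs and a fourth input that produces one of the three outputs uniformly at random. Here $I(q)\le(1-q_4)\log_23$, and every table satisfies $H(p)\le\frac32+2p_4$. Both bounds are met by mixing the uniform table with equal shares of the three tables $(\frac12,\frac14,\frac14,0)$, $(\frac14,\frac12,\frac14,0)$ and $(\frac14,\frac14,\frac12,0)$. Equating the two bounds gives the limiting rate

$$\frac{3.5\log_23}{2+\log_23}=1.5474.\tag{3}$$

The best single table gives $1.5$, and the capacity is $1.5850$. The gain comes from an input that no capacity achieving PMF uses.

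## III. Capacity

We define

$$\mathsf C_{\mathrm d}=\max_q\min\{\hat H(q),I(q)\}\tag{4}$$

and call the maximizers *optimal*.

**Proposition 2.** *For every DMC, the supremum of $\bar I(M)$ over all modulators is $\mathsf C_{\mathrm d}$. Moreover,*

$$\mathsf C_{\mathrm d}=\min_{0\le\lambda\le1}\ \min_{r>0}\ \max_{p\in\mathcal D}\ \bigl[\lambda H(p)+(1-\lambda)\,p\cdot d\bigr].\tag{5}$$

*Proof:* By (2), the supremum is at most $\mathsf C_{\mathrm d}$. If $\mathsf C_{\mathrm d}>0$, apply Proposition 1 to mixtures with an optimal mean and with rates increasing to $\mathsf C_{\mathrm d}$. This proves the first statement.

By (1), a mixture $w$ with mean $q$ satisfies $\min\{\rho(w),I(q)\}\le\lambda\rho(w)+(1-\lambda)q\cdot d$. The right side is an average of the brackets in (5), which gives "$\le$".

The function $\lambda\rho(w)+(1-\lambda)I(q)$ is continuous, linear in $\lambda$ and concave in $w$. It therefore has a saddle point $(\lambda,w)$, with value $\mathsf C_{\mathrm d}$. If $\lambda=1$, any $r$ gives equality in (5). If $\lambda<1$, take $r=r_q$. The derivative in the direction from $w$ to a table $p$ is nonpositive, that is,

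$$\lambda H(p)+(1-\lambda)\,p\cdot d\le\mathsf C_{\mathrm d}\qquad\text{for all }p\in\mathcal D.\tag{6}$$

For point masses, this shows that every $d_i$ is finite, so $r>0$. ∎

For a noiseless channel, $I\ge\hat H$, and (4) is the entropy of the best single table. Memory thus helps only in the presence of noise. We now show that noiseless channels determine the worst case.

**Proposition 3.** *For every DMC, with all rates in bits, the following holds.*

*(a) If $\mathsf C\le1$ or $\mathsf C$ is an integer, then $\mathsf C_{\mathrm d}=\mathsf C$.*

*(b) With $c_{\mathrm G}=1-\log_2e+\log_2\log_2e=0.08607\ldots$,*

$$\mathsf C_{\mathrm d}\ge\mathsf C-c_{\mathrm G}\qquad\text{and}\qquad \mathsf C_{\mathrm d}\ge\frac{3}{2\log_23}\,\mathsf C .$$

*Neither constant can be improved.*

*(c) If $q$ achieves capacity and $k(H(q)-\mathsf C)\ge1$, then $\mathsf C_{\mathrm d}$ of the $k$-fold product channel equals its capacity $k\mathsf C$.*

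The constant $c_{\mathrm G}$ is the one in Gallager's bound on the redundancy of Huffman codes [14].

*Proof:* For an integer $n\ge1$, let $a=\lfloor\log_2n\rfloor$ and $\Lambda(n)=a-1+n2^{-a}$. By strict concavity, every entry $z$ of a table satisfies

$$-z\log_2z\le(a-1)z+2^{-a},\tag{7}$$

with equality exactly for $z\in\{2^{-a},2^{-a-1}\}$. There is a table with $n$ entries of these two sizes. Hence $\Lambda(n)$ is the largest entropy of a table on $n$ symbols. Averaging over permutations gives $\hat H(u_n)=\Lambda(n)$ for the PMF $u_n$ that is uniform on the first $n$ symbols.

Let $q$ achieve capacity. If $q_i>0$, then $D(h(\cdot|i)\Vert r_q)=\mathsf C$ [1, Sec. III]. Since $r_q\ge q_ih(\cdot|i)$, it follows that $q_i\le z:=2^{-\mathsf C}$. Write

$$z=\frac\beta n+\frac{1-\beta}{n+1},\qquad 0\le\beta\le1,\quad 1\le n<m.$$

The PMF $\beta u_n+(1-\beta)u_{n+1}=(z,\dots,z,1-nz,0,\dots,0)$ majorizes $q$. Symmetry and concavity of $\hat H$, and convexity of $-\log_2$, give

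$$\hat H(q)\ge\beta\Lambda(n)+(1-\beta)\Lambda(n+1),\qquad \mathsf C\le\beta\log_2n+(1-\beta)\log_2(n+1).$$

In case (a), only powers of two carry positive weight in these sums. There $\Lambda=\log_2$, so $\hat H(q)\ge\mathsf C$.

For (b), note that $\log_2n-\Lambda(n)\le\max_{1\le x\le2}(\log_2x-x+1)=c_{\mathrm G}$. The ratio $\Lambda(n)/\log_2n$ is $1$ for $n=2$, equals $3/(2\log_23)=0.9463\ldots$ for $n=3$, and is at least $1-c_{\mathrm G}/2>0.95$ for $n\ge4$. Both bounds follow. The noiseless $n$-ary channel has $\mathsf C_{\mathrm d}=\Lambda(n)$. It attains the second bound for $n=3$ and approaches the first as $n2^{-a}\to\log_2e$.

For (c), linear programming duality gives, for any PMF $q$,

$$\hat H(q)=\min\{q\cdot u:\ p\cdot u\ge H(p)\text{ for all }p\in\mathcal D\}.\tag{8}$$

Take a minimizer $u$, and let $x_i=2^{-u_i}$ and $s=\sum_ix_i$. All tables satisfy $D(p\Vert x)\ge0$. By [1, Lemma 1], every PMF is within divergence one bit of some table, so $D(p\Vert x/s)\le1$ for some $p$. Hence $s\le2$, and

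$$H(q)-\hat H(q)=-D(q\Vert x)\le\log_2s\le1.$$

Applied to the product of $k$ copies of $q$, this gives $\hat H\ge kH(q)-1\ge k\mathsf C$. ∎

### A. Finding the Tables

For $\lambda>0$, the bracket in (5) equals $-\lambda D(p\Vert x)$ with $x_i=e^{(1-\lambda)d_i/\lambda}$. By [1, Proposition 1], it is maximized by $\mathrm{GHC}(x)$. GHC also finds the most violated constraint in (8). When run on the exponents $u_i$, it only compares, averages and subtracts rational numbers. The ellipsoid method [15] therefore evaluates $\hat H(q)$ in bits exactly, in polynomial time, for rational $q$. The problem without memory is of a different kind.

**Proposition 4.** *Given a DMC with rational transition probabilities and a rational threshold in bits, it is NP-hard to decide whether $I(p)$ reaches the threshold for some table $p$.*

*Proof:* Exact cover by 3-sets is NP-complete for $n$ sets on $n$ elements, $3\mid n$, with every element in exactly three sets [16]. We repeatedly add three new elements and three copies of the set they form, until $n=3\cdot2^a$.

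The channel inputs are the sets. With probability $1/2$, the channel reveals its input. Otherwise, it outputs a uniformly chosen element of the set. If $r'$ is the PMF of this element, then

$$I(p)=\tfrac12H(p)+\tfrac12\bigl(H(r')-\log_23\bigr)\le\tfrac12\bigl(a+\tfrac32\bigr)+\tfrac12a.$$

By (7), equality holds exactly when every $p_i$ is $2^{-a-1}$ or $2^{-a-2}$ and the three sets through each element have total probability $2^{-a}$. This says that the sets of probability $2^{-a-1}$ form an exact cover. Conversely, every exact cover defines such a table. ∎

## IV. Number of States

For a price $\nu\ge0$ of equivocation, let

$$\mathsf R_S(\nu)=\max\{\bar I(M)-\nu U(M):\ M\text{ is an $S$-state modulator}\}.$$

If some optimal $q$ has $\hat H(q)\ne I(q)$, Proposition 1 gives $\mathsf C_{\mathrm d}-\mathsf R_S(0)\le S^{-c}$ for large $S$. Convergence can be much slower when the bit rate and the mutual information must balance. To describe it, we define

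$$\varphi(\theta)=\frac{\theta}{2(1-e^{-\theta})}=\frac\theta4+\frac\theta4\coth\frac\theta2,\qquad \kappa(\alpha)=\inf_{\theta\in\mathbb R}\Bigl[\varphi(\theta)-\frac{\alpha\theta}2\Bigr],\quad 0\le\alpha\le1,$$

with $\varphi(0)=1/2$. The function $\varphi$ is strictly convex, and $2\varphi'$ ranges over $(0,1)$. We have $\kappa(0)=\kappa(1)=0$ and $0<\kappa(\alpha)\le\kappa(1/2)=1/2$ for $0<\alpha<1$.

For a positive output PMF $r$, let

$$v_i=\sum_yh(y|i)\Bigl(\ln\frac{h(y|i)}{r(y)}-d_i\Bigr)^2,\qquad \mu(M)=\bar H(M)-q(M)\cdot d.$$

Our converse does not require dyadic PMFs.

**Proposition 5.** *Fix the DMC and $r>0$. There is a sequence $\varepsilon_S\to0$ such that every $S$-state source $M$ and every $\alpha\in[0,1]$ satisfy*

$$U(M)-\alpha\mu(M)\ge\frac{\kappa(\alpha)\;q(M)\cdot v-\varepsilon_S}{\ln S}.$$

*Proof:* See Appendix C. ∎

For the rest of this section, we assume that

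$$\mathsf C_{\mathrm d}\ne H(p)\qquad\text{for all }p\in\mathcal D.\tag{9}$$

Let $(\lambda,r)$ attain the minimum in (5), so that (6) holds. By (9), $\lambda<1$. For an optimal $q$, take a mixture $w$ with mean $q$ and rate exactly $\mathsf C_{\mathrm d}$. Averaging (6) over $w$ and using (1) gives $I(q)+D(r_q\Vert r)\le\mathsf C_{\mathrm d}$. Since $I(q)\ge\mathsf C_{\mathrm d}$, we obtain

$$I(q)=\mathsf C_{\mathrm d},\qquad r_q=r,\qquad\text{equality in (6) whenever }w_p>0.\tag{10}$$

Let $\delta(p)=H(p)-p\cdot d$. By (9) and (10),

$$\sum_pw_p\,\delta(p)=0,\qquad \delta(p)\ne0\text{ whenever }w_p>0.\tag{11}$$

Thus (10) determines both $r$ and $\lambda$. Since $\mathsf C=\min_r\max_id_i$, we have $\lambda=0$ exactly when $\mathsf C_{\mathrm d}=\mathsf C$. Let $\mathsf V$ be the minimum of $q\cdot v$ over the optimal $q$.

**Lemma 1.** *Assume (9) and fix $\alpha\in[0,1]$. There are $S$-state modulators $M_S$ that use only tables with equality in (6) and satisfy*

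$$U(M_S)-\alpha\mu(M_S)\le\frac{\kappa(\alpha)\mathsf V+o(1)}{\ln S}.$$

*Proof:* See Appendix D. ∎

**Proposition 6.** *Assume (9). For every fixed $\nu\ge0$, as $S\to\infty$,*

$$\mathsf R_S(\nu)=\mathsf C_{\mathrm d}-(1+\nu)\,\kappa\Bigl(\frac{1-\lambda}{1+\nu}\Bigr)\frac{\mathsf V}{\ln S}+o\Bigl(\frac1{\ln S}\Bigr).$$

*Proof:* Let $\alpha=(1-\lambda)/(1+\nu)$. Every modulator satisfies

$$\bar I-\nu U=\bigl[\lambda\bar H+(1-\lambda)\,q(M)\cdot d\bigr]-(1+\nu)(U-\alpha\mu).$$

By (6), the bracket is at most $\mathsf C_{\mathrm d}$, with equality for the modulators of Lemma 1. This proves "$\ge$".

In particular, the maximizing modulators have $\bar I\to\mathsf C_{\mathrm d}$. By (2), all limit points of their input frequencies are optimal, so $q(M)\cdot v\ge\mathsf V-o(1)$. Proposition 5 now gives "$\le$". ∎

If $\mathsf C_{\mathrm d}<\mathsf C$ and $\mathsf V>0$, the coefficient is positive already for $\nu=0$. The least number of states for a rate of $\mathsf C_{\mathrm d}-\epsilon$ is then

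$$\exp\frac{\kappa(1-\lambda)\mathsf V+o(1)}{\epsilon}.$$

This occurs on an open set of channels. Indeed, tables on four symbols have entropy $0$, $1$, $1.5$, $1.75$ or $2$ bits. By (3) and continuity, all channels near our second example satisfy (9) and $0<\mathsf C_{\mathrm d}<\mathsf C$. If their transition probabilities are positive, then $v_i=0$ forces $h(\cdot|i)=r$, and hence $\mathsf V>0$.

When $\mathsf C_{\mathrm d}=\mathsf C$ and the capacity achieving PMF is unique, $\mathsf V$ is the usual channel dispersion [17], and the tradeoff has a closed form.

**Proposition 7.** *Assume (9), $\mathsf C_{\mathrm d}=\mathsf C$, $\mathsf V>0$, and a unique capacity achieving PMF. Let $u,g>0$. There are $S$-state modulators with*

$$U\le\frac{u+o(1)}{\ln S}\qquad\text{and}\qquad\mathsf C-\bar I\le\frac{g+o(1)}{\ln S}$$

*if and only if*

$$\frac{u-g}{\ln u-\ln g}\ge\frac{\mathsf V}2,\tag{12}$$

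*where the left side is $u$ for $u=g$. Condition (12) is also necessary for arbitrary $S$-state sources.*

*Proof:* Here $\lambda=0$ and $d_i\le\mathsf C$, so $U-\alpha\mu\le(1-\alpha)U+\alpha(\mathsf C-\bar I)$. If $\bar I\to\mathsf C$, then $q(M)$ tends to the capacity achieving PMF. By Proposition 5, every attainable pair lies in

$$\Omega=\{(u,g):(1-\alpha)u+\alpha g\ge\kappa(\alpha)\mathsf V\text{ for all }\alpha\in[0,1]\}.$$

By convexity of $\varphi$, this is the set where $u\ge\mathsf V\varphi(2(u-g)/\mathsf V)$. Since $\varphi(\theta)-\varphi(-\theta)=\theta/2$, it consists of the boundary points $(\mathsf V\varphi(\theta),\mathsf V\varphi(-\theta))$ and their translates by $(x,x)$, $x\ge0$. Since $\varphi(\theta)/\varphi(-\theta)=e^\theta$, the boundary points satisfy (12) with equality. The logarithmic mean increases strictly in both arguments, so (12) describes $\Omega$.

The boundary point with parameter $\theta$ is the unique minimizer of $(1-\alpha)u+\alpha g$ over $\Omega$ for $\alpha=2\varphi'(\theta)$. Take the modulators that attain $\mathsf R_S(1/\alpha-1)$. By Proposition 6, their pairs $(U\ln S,(\mathsf C-\bar I)\ln S)$ are bounded, and every limit point minimizes this linear form over $\Omega$. The pairs therefore converge to the boundary point. ∎

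Under these assumptions, the restriction to one dyadic table per symbol costs nothing at order $1/\ln S$. We have not determined the general coefficient when (9) fails, nor the best exponent in Proposition 1.

## Appendix

Throughout, we use the walk

$$Z_t=\sum_{j\le t}\Bigl[-\ln T_j(X_j)-\ln\frac{h(Y_j|X_j)}{r(Y_j)}\Bigr].\tag{13}$$

For an output string $y$, we write $r(y)$ for the product of its letter probabilities.

### A. Random Modulators and Proof of Proposition 1

Fix a mixture $w$ with mean $q$, let $r=r_q$, and let $w_{\min}$ be the smallest positive weight. Fix integers $N$ and $K$.

A *counter* records either the time $t$ alone, or how often each pair (table, symbol) has occurred up to time $t$. A *rule* assigns to each counter value a PMF on the support of $w$. A state consists of a counter value with $t<N$ and a register value in $\{1,\dots,K\}$.

For each state, we draw its table according to the rule. For each state and symbol, we draw the next register value uniformly. All these draws are independent. After $N$ symbols, the modulator returns to its initial state. Its blocks are thus independent and identically distributed, and $NU(M)=H(X^N|Y^N)$.

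No state is visited twice in a block. Averaged over the ensemble, $T_t$ is therefore drawn from the rule, $X_t$ from $T_t$, and $Y_t$ from the channel. In this averaged process, let $Q_s$ be the law of the outputs after time $s$, given the counter at time $s$ and the table $T_{s+1}$. Let

$$\Gamma=\max_{0\le s<t\le N}\frac{Q_s(Y_{s+1}^t)}{r(Y_{s+1}^t)}.$$

**Lemma 2.** *The ensemble average of $NU(M)$ is at most $\ln K+\mathbb E\ln\Sigma$, where*

$$\Sigma=\sum_{\mathcal J}\ \prod_{(s,t]\in\mathcal J}\frac\Gamma K\,e^{Z_t-Z_s}$$

*and $\mathcal J$ runs over all families of disjoint integer intervals in $(0,N]$, including the empty family.*

*Proof:* For a fixed modulator, let $\pi(x)=P(x)h(Y^N|x)$. Then

$$H(X^N|Y^N)=\mathbb E\ln\sum_x\frac{\pi(x)}{\pi(X^N)}.$$

A *detour* on $(s,t]$ starts in the transmitted state at time $s$, takes a symbol other than $X_{s+1}$, and first meets the transmitted state again at time $t$. All paths meet at time $N$. Each $x$ decomposes uniquely into detours and pieces of the transmitted path. The sum over $x$ therefore equals $\sum_{\mathcal J}\prod\Xi_{s,t}$, where $\Xi_{s,t}$ is the total weight of the detours on $(s,t]$ divided by the weight of the transmitted piece.

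Condition on the transmitted states, tables and symbols and on the outputs. The draws not used by the transmitted path keep their original independent laws. The variable $\Xi_{s,t}$ involves only draws at states with times $s,\dots,t-1$. Disjoint intervals thus give conditionally independent factors.

Apart from the table $T_{s+1}$, a detour uses only draws that the transmitted path does not use. If $t<N$, its last register value must be the transmitted one, which has probability $1/K$. Dropping all other requirements on the detour, the conditional mean of $\Xi_{s,t}$ is at most

$$\frac1K\cdot\frac{Q_s(Y_{s+1}^t)}{\prod_{s<j\le t}T_j(X_j)h(Y_j|X_j)}\le\frac\Gamma K\,e^{Z_t-Z_s}.$$

For $t=N$, the factor $1/K$ is missing, and this affects at most one interval per family. Jensen's inequality completes the proof. ∎

We now prove Proposition 1. We use the time counter and the constant rule $w$. Then $\Gamma\le1/w_{\min}$, and $Z$ has bounded, independent, identically distributed increments with mean $\mu_0=\rho(w)-I(q)\ne0$.

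If $\mu_0<0$, choose $a\in(0,1)$ with $\beta=\mathbb Ee^{aZ_1}<1$, and let $\epsilon=(Kw_{\min})^{-a}/(1-\beta)$. A family of $n$ intervals is determined by its right endpoints and its lengths. Using $(\sum z_j)^a\le\sum z_j^a$ and summing over the lengths, we get

$$\mathbb E\,\Sigma^a\le\sum_n\binom Nn\epsilon^n\le e^{N\epsilon}.$$

If $\mu_0>0$, choose $a\in(0,1)$ with $\beta=\mathbb Ee^{-aZ_1}<1$, and consider $e^{-Z_N}\Sigma$. Each of its terms contains the negated increments of $Z$ over the gaps of the family. A family is determined by its right endpoints and the lengths of the gaps preceding its intervals. The final gap contributes a factor of at most one to the expectation. Hence the same bound holds for $\mathbb E(e^{-Z_N}\Sigma)^a$.

In both cases, $\mathbb E\ln\Sigma\le N\max\{\mu_0,0\}+N\epsilon/a$. The ensemble average of $\bar H$ is $\rho(w)$. By Lemma 2, the average of $\bar I$ is at least

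$$\min\{\rho(w),I(q)\}-\frac{\ln K}N-\frac\epsilon a.$$

There are $KN$ states, and $K=N=\lfloor\sqrt S\rfloor$ proves the proposition. ∎

### B. Truncated Variation

For a path $f$ and $c>0$, the upward truncated variation [12] is

$$\mathrm{UTV}^c(f)=\sup\sum_j\bigl[f(y_j)-f(x_j)-c\bigr],$$

where the supremum is over finite, possibly empty, families $x_1<y_1\le x_2<y_2\le\cdots$. It is convex in $f$. If two paths differ by at most $\Delta$, then $\mathrm{UTV}^c$ of one is at least $\mathrm{UTV}^{c+2\Delta}$ of the other. If a path is cut in two, its value exceeds the sum of the values of the pieces by an amount in $[0,c]$.

**Lemma 3.** *Let $W$ be a standard Brownian motion on $[0,\tau]$, $\tau>0$, and let $\gamma\in\mathbb R$. Then*

$$\mathbb E\,\mathrm{UTV}^c(W+\gamma x)\le\frac\tau c\,\varphi(2\gamma c).\tag{14}$$

*For every deterministic step function $g$ with $g(0)=0$ and $g(\tau)=\gamma\tau$,*

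$$\mathbb E\,\mathrm{UTV}^c(W+g)\ge\frac\tau c\,\varphi(2\gamma c)-2c.\tag{15}$$

*Finally, $\mathrm{UTV}^c(W)$ has $L^2$ norm at most $c/2+\tau/(2c)+\sqrt\tau$.*

The growth rate for linear drift is known [12, Fact 11]. We need the finite-time form and the extension to arbitrary drift.

*Proof:* Let $\tilde W(x)=\tilde W(0)+W(x)+\gamma x+\Pi_0(x)-\Pi_c(x)$ be the motion reflected in $[0,c]$. The continuous nondecreasing processes $\Pi_0$ and $\Pi_c$ start at zero and grow only when $\tilde W$ is at $0$ and $c$, respectively. We start $\tilde W$ in its stationary density, which is proportional to $e^{2\gamma z}$ on $[0,c]$. Then $\mathbb E\,\Pi_c(\tau)=\tau\varphi(2\gamma c)/c$ [18, Ch. 5].

On any interval, $W+\gamma x$ increases by at most $c$ plus the increase of $\Pi_c$. Hence $\mathrm{UTV}^c(W+\gamma x)\le\Pi_c(\tau)$, which proves (14). For $\gamma=0$, Itô's formula gives $2c\,\Pi_c(\tau)\le c^2+\tau+2\int\tilde W\,dW$, and the $L^2$ bound follows.

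The visits of $\tilde W$ to $c$ form finitely many groups, separated by visits to $0$. For each group, take the interval from the preceding visit to $0$ until the last visit of the group. If the first group has no preceding visit to $0$, start its interval at time $0$. These intervals carry all growth of $\Pi_c$ and none of $\Pi_0$. On each of them, except possibly the first, $\tilde W$ rises by $c$. Therefore

$$\mathrm{UTV}^c(W+\gamma x)\ge\Pi_c(\tau)-c.\tag{16}$$

For $a\in[0,\tau]$, let $f^{(a)}$ be the path that runs through the increments of $f$ on $[a,\tau]$ and then through those on $[0,a]$. By the cutting property, $\mathrm{UTV}^c(f^{(a)})\le\mathrm{UTV}^c(f)+c$. Since $W^{(a)}$ is again a Brownian motion,

$$\mathbb E\,\mathrm{UTV}^c(W+g)\ge\mathbb E\,\mathrm{UTV}^c(W+g^{(a)})-c.$$

The average of $g^{(a)}(x)$ over $a$ is $\gamma x$. Averaging over $a$, convexity and (16) give (15). ∎

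From now on, $S$ is large and

$$L=\ln S,\qquad N=\lceil L^{9/4}\rceil,\qquad\Delta=L^{4/5}.$$

We use Sakhanenko's coupling [19], [20]. For $p>2$, independent centered variables $\xi_t$ can be coupled with independent centered Gaussians of the same variances so that their partial sums ever differ by more than $z$ with probability at most $c_pz^{-p}\sum_t\mathbb E|\xi_t|^p$. The constant $c_p$ depends only on $p$.

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ be independent and centered with $|\xi_t|\le b$, and let $\tau_t=\sum_{j\le t}\operatorname{Var}\xi_j$. Let $f_0=0,f_1,\dots,f_N$ be numbers with total variation $F$, and let $Z_t=f_t+\sum_{j\le t}\xi_j$. For $c\in[L/2,2L]$, the following holds with constants depending only on $b$.*

*(a) For all $\alpha\in[0,1]$,*

$$\mathbb E\,\mathrm{UTV}^c(Z)\ge\alpha f_N+\frac{\kappa(\alpha)\tau_N}{c+2\Delta}-O(L+F/N^2).$$

*(b) If $|f_t-\gamma\tau_t|\le\Delta$ for all $t$, then with $c'=c-4\Delta$,*

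$$\mathbb E\,\mathrm{UTV}^c(Z)\le\frac{\tau_N}{c'}\,\varphi(2\gamma c')+O(1+F/N^2).$$

*Proof:* If $\tau_N=0$, then (a) follows from $\mathrm{UTV}^c(Z)\ge\max\{f_N,0\}-c$, and the left side of (b) vanishes. Let $\tau_N>0$.

Apply the coupling with $p=9$ and $z=\Delta/2$, and embed the Gaussian sums in a Brownian motion $W$. We have $N\Delta^{-9}=O(N^{-2})$ and $\tau_{t+1}-\tau_t\le b^2$. By the Gaussian tail bound, outside an event of probability $O(N^{-2})$,

$$\Bigl|\sum_{j\le t}\xi_j-W(x)\Bigr|\le\Delta\qquad\text{for all }t\text{ and }x\in[\tau_t,\tau_{t+1}],\tag{17}$$

where $\tau_{N+1}=\tau_N$.

For (a), let $g(0)=0$. For $x>0$, let $g(x)=f_t$ with the largest $t\le N$ such that $\tau_t\le x$. Under (17), $\mathrm{UTV}^c(Z)\ge\mathrm{UTV}^{c+2\Delta}(W+g)$. The right side is always at most $\mathrm{UTV}^{c+2\Delta}(W)+F$. By Lemma 3 and the Cauchy–Schwarz inequality, the exceptional event contributes $O(1+F/N^2)$ to its mean. Now apply (15) with $\gamma=f_N/\tau_N$, and use $\varphi(\theta)\ge\alpha\theta/2+\kappa(\alpha)$.

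For (b), (17) implies $\mathrm{UTV}^c(Z)\le\mathrm{UTV}^{c'}(W+\gamma x)$, and we apply (14). On the exceptional event, we use $\mathrm{UTV}^c(Z)\le F+bN$. ∎

Conditioned on the tables and inputs, the walk (13) has the form required by Lemma 4, with

$$f_t=\sum_{j\le t}\bigl[-\ln T_j(X_j)-d_{X_j}\bigr],\qquad \xi_t=d_{X_t}-\ln\frac{h(Y_t|X_t)}{r(Y_t)},\qquad\tau_t=\sum_{j\le t}v_{X_j}.\tag{18}$$

### C. Proof of Proposition 5

Consider $N$ steps of the source from any fixed state. Define

$$A_t=\ln\frac{P(Y^t)}{r(Y^t)},\qquad B_t=-\ln P(X^t|\sigma_t,Y^t),\qquad G_t=-\ln P(\sigma_t|Y^t)\ge0.$$

Since $\sigma_t$ is a function of $X^t$, Bayes' rule gives

$$Z_t+A_t=-\ln P(X^t|Y^t)=B_t+G_t.\tag{19}$$

Given $\sigma_{t-1}$, the triple $(X_t,Y_t,\sigma_t)$ is independent of the past. Hence

$$P(X^t|\sigma_t,Y^t)=P(X^{t-1}|\sigma_{t-1},Y^{t-1})\,P(\sigma_{t-1},X_t|\sigma_t,Y^t),$$

so $B_t$ is nondecreasing, with $B_0=0$.

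We have $\mathbb Ee^{G_t}\le S$ and $\mathbb Ee^{A_s-A_t}\le1$ for $s<t$. By Markov's inequality, outside an event of probability at most $2N^2e^{-\Delta}$, all $s<t\le N$ satisfy $G_t\le L+\Delta$ and $A_s-A_t\le\Delta$. Then (19) gives

$$Z_t-Z_s-(L+2\Delta)\le B_t-B_s.$$

Summing over disjoint intervals yields $\mathrm{UTV}^{L+2\Delta}(Z)\le B_N$.

The second moment of $\ln T_t(X_t)$ is bounded in terms of $m$, so the total variation of $Z$ has $L^2$ norm $O(N)$. The exceptional event thus contributes $o(1)$ to $\mathbb E\,\mathrm{UTV}^{L+2\Delta}(Z)$. Likewise, $\mathbb EF=O(N)$. We condition on $X^N$ and apply Lemma 4(a) to obtain

$$H(X^N|Y^N,\sigma_N)=\mathbb EB_N\ge\alpha\,\mathbb Ef_N+\frac{\kappa(\alpha)\,\mathbb E\tau_N}{L+4\Delta}-O(L).\tag{20}$$

The constants depend only on the channel and $r$.

Now cut a transmission of length $kN$ into $k$ blocks. Revealing the states at the block boundaries does not increase the equivocation, and it makes the blocks conditionally independent. Hence $H(X^{kN}|Y^{kN})$ is at least the sum of the left sides of (20), averaged over the starting states. After division by $kN$, the sums of $\mathbb Ef_N$ and $\mathbb E\tau_N$ tend to $\mu(M)$ and $q(M)\cdot v$. An incomplete last block does not affect the limit. Therefore

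$$U(M)\ge\alpha\mu(M)+\frac{\kappa(\alpha)\,q(M)\cdot v}{L+4\Delta}-O(L/N).$$

This is the claim, with $\varepsilon_S=O(L^{-1/5})$. ∎

### D. Proof of Lemma 1

The data bits make $f_t$ fluctuate, which would add to the fluctuation caused by the channel. We suppress this by steering the choice of tables, in the manner of running-sum control in line codes. The steering is weak enough to leave the output statistics almost unchanged.

Take an optimal $q$ with $q\cdot v=\mathsf V$ and a mixture $w$ as in (10) and (11). Fix $\theta\in\mathbb R$, and let

$$\gamma=\frac\theta{2L},\qquad\eta=L^{-3/4},\qquad K=\bigl\lfloor S\,(N+1)^{-m|\mathcal D|}\bigr\rfloor.$$

We use the ensemble of Appendix A with the counter of pairs. It has at most $S$ states, and $\ln K=L-O(\ln L)$. By (18), the deviation $E_t=f_t-\gamma\tau_t$ is a function of the counter. The rule selects the table $p$ with probability

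$$w_p\bigl(1-\eta\,\delta(p)\operatorname{sgn}E_t\bigr).$$

By (11), this is a PMF for large $S$, and $\omega=\sum_pw_p\delta(p)^2$ is positive. By (10), all tables used satisfy (6) with equality. We call an event *negligible* if its probability decays faster than every power of $1/L$.

We first bound the deviation. The increments of $E_t$ are bounded by a constant $b$, and their conditional mean is $-\eta\omega\operatorname{sgn}E_t+O(1/L)$. Suppose $E_t>\Delta$, and let $s<t$ be the last time with $E_s\le0$. Over the $n=t-s-1$ steps after time $s+1$, the martingale part of $E$ must then rise by at least $\Delta-b+n\eta\omega/2$. For fixed $s$ and $t$, Azuma's inequality bounds the probability of such a rise by

$$\exp\Bigl(-\frac{(\Delta-b+n\eta\omega/2)^2}{8b^2n}\Bigr)\le\exp\Bigl(-\frac{(\Delta-b)\eta\omega}{4b^2}\Bigr).$$

Negative deviations are treated in the same way. Since $\eta\Delta=L^{1/20}$, a union bound shows that $\max_t|E_t|>\Delta$ is negligible. Consequently,

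$$\mathbb E\tau_N=N(\mathsf V+O(\eta)),\qquad\mathbb Ef_N=\gamma\,\mathbb E\tau_N+O(\Delta).\tag{21}$$

Next, we bound $\Gamma$. Let $P$ be the law of the tables, inputs and outputs on $(s,t]$, given the counter at time $s$ and $T_{s+1}$. Let $P_0$ be their unconditioned law under the constant rule $w$. By (10), the outputs under $P_0$ are independent with PMF $r$. Summing over one step at a time gives $\sum P^2/P_0\le(1+\eta^2\omega)^N/w_{\min}$. By data processing for the $\chi^2$ divergence,

$$\mathbb E\,\frac{Q_s(Y_{s+1}^t)}{r(Y_{s+1}^t)}\le\frac{(1+\eta^2\omega)^N}{w_{\min}}=e^{O(L^{3/4})}.$$

By Markov's inequality and a union bound, $\ln\Gamma>\Delta$ is negligible.

Finally, let $c=\ln K-\Delta-2\ln N=L(1-o(1))$. If $\ln\Gamma\le\Delta$, a family of $n$ intervals contributes at most $N^{-2n}\exp\mathrm{UTV}^c(Z)$ to $\Sigma$. There are at most $N^{2n}/n!$ such families, so

$$\ln\Sigma\le1+\mathrm{UTV}^c(Z).$$

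We always have $\ln\Sigma=O(N^2)$ and $\mathrm{UTV}^c(Z)=O(N)$, so the negligible events contribute $o(1)$ to the expectations. We apply Lemma 2, and then Lemma 4(b) conditioned on the tables and inputs. The ensemble average of $NU(M)$ is thus at most

$$\frac{\mathbb E\tau_N}{L}\bigl(\varphi(\theta)+o(1)\bigr)+O(L).$$

The ensemble average of $N\mu(M)$ is $\mathbb Ef_N$. By (21) and $L/N=o(1/L)$, some modulator in the ensemble satisfies

$$U(M)-\alpha\mu(M)\le\frac{\mathsf V\bigl(\varphi(\theta)-\alpha\theta/2\bigr)+o(1)}{L}.$$

Since $\theta$ was arbitrary, the lemma follows. ∎
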